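# Sharp Limits on Nonlinear Control of Linear AGC Systems Under Stationary Markov Wind Power Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**—Under non-Gaussian wind, a nonlinear automatic generation control (AGC) policy can outperform every affine one. This paper determines the largest possible advantage for linear plants, quadratic costs and measured stationary Markov wind of finite variance. Suppose that the wind is time-reversible, as is any collection of independent stationary scalar diffusions. We prove that every causal policy can then be replaced by an affine policy with memory that preserves the mean and at most doubles the variance of every linear output simultaneously. Under a sector condition with angle $\theta$, the factor becomes $2/(1-\sin\theta)$. Both factors are optimal: one wind farm with any regular marginal density approaches the first, and two coupled farms approach the second. For an unconstrained single-area swing model with reversible wind, we also find the exact worst-case saving in stationary cost from nonlinear control. It is always below $14.7\%$.

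## I. Introduction

Wind power fluctuations are a major disturbance to frequency regulation, and their distributions are often far from Gaussian. Chen, Lin, Liu and Song [1] describe them by Itô processes with prescribed marginal densities. They pose a stochastic control problem (SCP) with a linear plant, a quadratic objective and mean–variance constraints, and they optimize a disturbance feedback policy. Their framework admits nonlinear policies, while their case study uses an affine one. Later work identifies such Itô models from data and propagates them through power system dynamics [2]. This raises the question of how much could be gained by going beyond affine policies.

Two neighboring questions are well understood. For random disturbances, the optimal linear-quadratic policy feeds forward conditional expectations of the future disturbance [3], which are in general nonlinear. For worst-case regret over disturbances of bounded energy, linear policies are already optimal [4]. Neither fact bounds the loss of affine policies in expected cost.

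The closest quantitative results concern prediction. Donelson and Maltz [5] compare linear and nonlinear prediction of polynomial functions of an Ornstein–Uhlenbeck process. Kanter [6] bounds the advantage of nonlinear one-step prediction for moving averages, by a constant that depends on the innovation law. Hájek [7] obtains a factor of two for convex correlation functions, but between two *linear* predictors. An SCP requires more. The bound should not depend on the wind distribution or the network, and one causal policy must handle the objective and all constraints at once. We know of no earlier result of this kind.

This paper makes three contributions.

1. **A lower bound for all policies.** For stationary Markov wind with sector angle $\theta$, a single plant-independent projection turns every causal policy into an affine one. It multiplies the variance of each linear output by at most $\Gamma_\theta=2/(1-\sin\theta)$. For reversible wind, $\Gamma_0=2$.
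2. **An explicit controller.** In the unconstrained stationary regulator problem, a controller computed from one Riccati equation, with no wind statistics, is within the factor $\Gamma_\theta$ of optimal.
3. **Matching examples.** The constant $\Gamma_\theta$ is optimal for every $\theta$, so no constant works for arbitrary coupled farms. For a single-area swing model with reversible wind, we find the exact constant at every parameter value. Its supremum is $4-2\sqrt2$.

Two ideas are borrowed. A conditionally independent copy of a target has twice the minimum mean square error, as in Cover's analysis of nearest neighbors [8]. Applied to the reflected past, this gives the reversible case of Lemma 1 immediately. The passage from estimates at individual times to one causal operator follows the completion method of Parrott [9] and Arveson [10]. The series expansion of [1] is not used.

Section II sets up the model. Section III states the reduction to affine policies. Section IV establishes sharpness on two AGC plants, and Section V concludes. The longer proofs are in the appendices.

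## II. Modeling of the Wind and the AGC System

### A. Wind Uncertainty

The wind deviation $(Z_t)_{t\in\mathbb R}$ is a stationary Markov process in $\mathbb R^{N_z}$ with marginal law $\pi$, zero mean and finite variance. The main example is the Itô process

$$dZ_t=\mu(Z_t)\,dt+\sigma(Z_t)\,dW_t. \tag{1}$$

We write the transition semigroup as $e^{-t\mathcal L}$ and assume that it is strongly continuous on real $L^2(\pi)$.

**Assumption 1:** For some $\theta\in[0,\pi/2)$ and all $u,v$ in the domain of $\mathcal L$,

$$|\langle\mathcal Lu,v\rangle|\le\sec\theta\,\langle\mathcal Lu,u\rangle^{1/2}\langle\mathcal Lv,v\rangle^{1/2}. \tag{2}$$

This is the usual sector condition [11]. It holds with $\theta=0$ if the wind is reversible, that is, if $\mathcal L$ is self-adjoint. Stationary regular diffusions on an interval are reversible [12], and so are independent collections of them, whatever their drifts and marginals.

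### B. Plant and Control Policies

As in [1], the plant is

$$\dot X_t=AX_t+BU_t+CZ_t,\qquad S_t=(X_t,U_t,Z_t). \tag{3}$$

Let $\mathcal H$ be the space of square-integrable functions of the whole wind path, with $\|\xi\|^2=\mathbb E\xi^2$. The time shifts $\Theta_t$ form a strongly continuous unitary group on $\mathcal H$. Put $\mathcal F_t=\sigma(Z_r:r\le t)$, and define three closed subspaces:

- $\mathcal M_t$ consists of the $\mathcal F_t$-measurable elements of $\mathcal H$.
- $\mathcal K_t\subset\mathcal M_t$ is the closed span of the constants and the coordinates of $Z_r$, $r\le t$.
- $\mathcal K$ is the closure of $\bigcup_t\mathcal K_t$.

A *policy* is a locally square-integrable map $t\mapsto U_t$ with coordinates in $\mathcal M_t$. This includes nonlinear state feedback and disturbance feedback with arbitrary memory. A policy is *affine* if its coordinates lie in $\mathcal K_t$. Affine policies may therefore use past wind measurements.

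### C. Stochastic Control Problems

In the *finite-horizon SCP*, $X_0$ is deterministic and the objective is

$$J(U)=\mathbb E\Big[\int_0^Tf(S_t)\,dt+g(S_T)\Big], \tag{4}$$

where $f$ and $g$ are nonnegative convex quadratics. The constraints are those of [1]:

$$\mathbb E[\phi_i^\top S_t]+\kappa\sqrt{\operatorname{var}(\phi_i^\top S_t)}\le\bar\phi_i. \tag{5}$$

Our expectations average over the stationary wind, whereas [1] conditions on $Z_0$. Remark 1 relates the two conventions.

In the *stationary SCP*, $A$ is Hurwitz, $U_t=\Theta_tU_0$, and $X_t$ is the stationary solution of (3). The objective is $J(U)=\mathbb Ef(S_0)$, and there are no constraints. We write $J_{\rm opt}$ and $J_{\rm aff}$ for its infima over all stationary policies and over the affine ones.

## III. Reduction of Nonlinear Policies to Affine Policies

### A. A Causal Projection

Projecting a policy orthogonally onto $\mathcal K$ cannot increase any output variance, but the result may depend on future wind. The main theorem restores causality at a bounded price.

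**Theorem 1:** Under Assumption 1, there is a bounded linear map $\Pi:\mathcal H\to\mathcal K$ with the following properties:

1. $\Pi$ is the identity on $\mathcal K$ and commutes with all time shifts.
2. $\Pi\mathcal M_t\subset\mathcal K_t$ for every $t$.
3. For every $\xi\in\mathcal H$,

$$\mathbb E\,\Pi\xi=\mathbb E\xi,\qquad \operatorname{var}(\Pi\xi)\le\Gamma_\theta\operatorname{var}(\xi),\qquad \Gamma_\theta=\frac2{1-\sin\theta}. \tag{6}$$

The proof is in Appendix A. The map $\Pi$ depends only on the law of the wind.

### B. Consequences for the Objective and Constraints

**Corollary 1:** Under Assumption 1, let $U$ be any policy. The affine policy $U'=\Pi U$ has the same mean trajectory. For all times $t_1,\dots,t_n$, its trajectory $S'$ satisfies

$$\operatorname{cov}(S'_{t_1},\dots,S'_{t_n})\preceq\Gamma_\theta\operatorname{cov}(S_{t_1},\dots,S_{t_n}). \tag{7}$$

If $\bar J\ge0$ is the cost of the mean trajectory, then

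$$J(U')-\bar J\le\Gamma_\theta\,\big(J(U)-\bar J\big).$$

If $U$ satisfies (5) with safety factor $\sqrt{\Gamma_\theta}\,\kappa$, then $U'$ satisfies it with $\kappa$. In the stationary SCP,

$$J_{\rm opt}\ge\frac{1-\sin\theta}{2}\,J_{\rm aff}. \tag{8}$$

*Proof:* The solution of (3) is given by the variation-of-constants integral in $\mathcal H$. The bounded map $\Pi$ passes through this integral and fixes the constants and the wind. Hence $S'_t=\Pi S_t$. Applying (6) to each linear combination of the $S_{t_j}$ gives (7). The other claims follow from

$$\mathbb Ef(S)=f(\mathbb ES)+\tfrac12\operatorname{tr}\big(\nabla^2f\operatorname{cov}S\big)$$

and from the fact that $\Pi$ preserves stationarity. $\square$

**Remark 1:** The bound on the objective does not need measurements from before time zero. Consider piecewise constant policies that are affine in finitely many samples from $[0,t]$, with coefficients tuned to $z_0$. Let $v(z_0)$ be their infimal unconstrained cost given $Z_0=z_0$. Then $\mathbb Ev(Z_0)\le\Gamma_\theta J(U)$ for every policy $U$.

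To see this, approximate $U'$ in $L^2([0,T];\mathcal H)$ by piecewise constant affine policies using finitely many samples. Conditioning on $\mathcal F_0$ turns the earlier samples into constants. By the Markov property, the conditional cost is then at least $v(Z_0)$.

### C. An Explicit Controller and Its Computational Burden

Consider the stationary SCP with $f=X^\top\Lambda_XX+U^\top\Lambda_UU$, where $\Lambda_X\succeq0$ and $\Lambda_U\succ0$. Put $N=B\Lambda_U^{-1}B^\top$, and let $K$ be the stabilizing solution of

$$A^\top K+KA-KNK+\Lambda_X=0.$$

With $A_c=A-NK$, define the *mirror controller*

$$U_t=-\Lambda_U^{-1}B^\top(KX_t+\eta_t),\qquad \dot\eta_t=A_c^\top\eta_t+KCZ_t. \tag{9}$$

It acts as though the future wind will retrace the observed past. Let $J_{\rm mir}$ be its stationary cost. Let $J_{\rm cl}\ge0$ be the least cost of a clairvoyant stationary controller, which knows the entire wind path.

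**Proposition 1:** Under Assumption 1,

$$J_{\rm mir}-J_{\rm cl}\le\Gamma_\theta\,(J_{\rm opt}-J_{\rm cl}).$$

For reversible wind, $J_{\rm mir}-J_{\rm cl}=2(J_{\rm opt}-J_{\rm cl})$.

The proof is in Appendix B. Designing (9) takes only the Riccati equation of the deterministic regulator. It requires no scenarios and no knowledge of $\mu$, $\sigma$ or $\theta$.

## IV. Case Study: Exact Worst-Case Ratios

### A. Settings

We study two stationary SCPs. Let $Y_t$ be the wind injected into the plant, a nonzero linear combination of the coordinates of $Z_t$.

*Hydro plant.* The turbine has water time constant $1/k$, and the cost is the mean square power imbalance:

$$J=\Big\|Y_0+\frac{1-s/k}{1+s/(2k)}\,U_0\Big\|^2. \tag{10}$$

Here $s$ is the skew-adjoint generator of $\Theta_t$, that is, time differentiation. In the form (3), this plant is $\dot X=-2kX+U$ with $f=(Y+6kX-2U)^2$.

*Single-area swing model.* For $d,q>0$,

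$$\dot X_t=-dX_t+U_t+Y_t,\qquad J=\mathbb E\,[qX_0^2+U_0^2]. \tag{11}$$

The model of [1] reduces to (11) when there is one control area and $(D_i+1/R_i)/H_i=d$ for all generators. Indeed, the line flows cancel in the equation for $X=\sum_iH_i\omega_i$. The area control error is proportional to $X$, and the cheapest allocation of a total command $U$ costs a multiple of $U^2$.

Call a density *regular* if it is supported on an interval, is positive and locally Lipschitz in its interior, and has zero mean and finite variance. After centering, the Gaussian, beta, gamma and Laplace densities of [1] are regular.

**Theorem 2:** Fix any regular density $p$.

1. For the hydro plant, the supremum of $J_{\rm aff}/J_{\rm opt}$ over stationary scalar diffusions with marginal $p$ is $2$.
2. For the swing model and any reversible wind,

$$\frac{J_{\rm aff}}{J_{\rm opt}}\le\sec^2\frac\alpha4<4-2\sqrt2,\qquad \alpha=\arctan\frac{\sqrt q}{d}. \tag{12}$$

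   For every $d$ and $q$, the supremum over stationary scalar diffusions with marginal $p$ equals $\sec^2(\alpha/4)$.
3. For the hydro plant with $Y=Z^{(1)}$ and every $\theta\in[0,\pi/2)$, the supremum over two-dimensional diffusions satisfying Assumption 1 is $\Gamma_\theta$.

In particular, the constant in Theorem 1 cannot be lowered for any $\theta$.

### B. Reformulation as a Prediction Problem

Define

$$F=(k-s)^{-1}Y_0=\int_0^\infty e^{-kt}Y_t\,dt,$$

$$e_{\rm opt}=\operatorname{dist}(F,\mathcal M_0)^2,\qquad e_{\rm aff}=\operatorname{dist}(F,\mathcal K_0)^2.$$

A stable proper rational filter with a stable proper inverse maps each of $\mathcal M_0$ and $\mathcal K_0$ onto itself.

For the hydro plant, multiply the imbalance by the unitary operator $(k+s)/(k-s)$. This gives

$$J=\Big\|2kF-Y_0+\frac{1+s/k}{1+s/(2k)}U_0\Big\|^2,\qquad\text{so}\qquad \frac{J_{\rm aff}}{J_{\rm opt}}=\frac{e_{\rm aff}}{e_{\rm opt}}. \tag{13}$$

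For the swing model, put $k=\sqrt{d^2+q}$. Substitute $X_0=(s+d)^{-1}(U_0+Y_0)$ and complete the square at each frequency:

$$J=q\|F\|^2+\Big\|\frac{s+k}{s+d}U_0+\frac{k-d}{s+d}Y_0+(k-d)F\Big\|^2. \tag{14}$$

Since $q=(k-d)(k+d)$, it follows that

$$\frac{J_{\rm aff}}{J_{\rm opt}}=\frac{\beta\|F\|^2+e_{\rm aff}}{\beta\|F\|^2+e_{\rm opt}},\qquad \beta=\frac{k+d}{k-d}. \tag{15}$$

Appendix C proves Theorem 2 from (13) and (15).

### C. Performance Limits

Table I lists the resulting limits. The saving is $1-J_{\rm opt}/J_{\rm aff}$.

**Table I. Largest advantage of nonlinear control**

| Plant | Wind | Supremum of ratio | Supremum of saving |
|---|---|---|---|
| Swing, $q=d^2$ | reversible | $\sec^2(\pi/16)$ | $\approx3.8\%$ |
| Swing, all $d,q$ | reversible | $4-2\sqrt2$ | $\approx14.6\%$ |
| Hydro, or all stable plants | reversible | $2$ | $50\%$ |
| Hydro, or all stable plants | sector angle $\theta$ | $2/(1-\sin\theta)$ | $(1+\sin\theta)/2$ |
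| Hydro | two arbitrarily coupled farms | $\infty$ | $100\%$ |

The examples use nonlinear drifts, which Proposition 1 of [1] permits. They must do so. For the linear drifts tabulated in [1], $\mathbb E[F\mid\mathcal F_0]$ is linear and the ratio is $1$. The advantage thus comes from the dynamics of the wind, and its worst case is the same for Gaussian and Laplace marginals.

Finally, the comparison class needs memory. The memoryless policies $u(Z_t)$ of [1] admit no constant factor, even when $u$ is nonlinear.

**Proposition 2:** In (11), let $q=d$, and let $Y=Z$ be one of the models tabulated in [1], normalized to drift $-z$ and unit variance. Every stationary policy $u(Z_t)$ costs at least $1/(2+d)$, while $J_{\rm aff}\le2\sqrt d$. The ratio is unbounded as $d\to0$.

*Proof:* Write $u(z)+z=cz+w(z)$ with $w\perp z$. Since $z$ is an eigenfunction of the self-adjoint operator $\mathcal L$, the processes $w(Z_t)$ and $Z_t$ are orthogonal at all lags. Deleting $w$ therefore cannot increase the cost. The remaining cost is

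$$\frac{c^2}{d+1}+(1-c)^2\ge\frac1{2+d}.$$

On the other hand, $\|F\|^2=1/(k(k+1))$ and $(k-d)^2\le q$. Thus (14) gives $J_{\rm aff}\le2q/k\le2\sqrt d$. $\square$

## V. Conclusion

For linear plants with quadratic costs and measured stationary reversible Markov wind, nonlinear control can at most halve the unconstrained cost of affine control with memory. In the single-area swing model, it saves less than $14.7\%$ of the stationary cost. Gains beyond a factor of two require irreversible wind, and the sector angle determines their exact worst case. The results do not cover hard saturation limits, exact chance constraints or unmeasured wind.

## Appendix A: Proof of Theorem 1

**Lemma 1:** Let $0<t_1<\dots<t_n$ and $f_j\in L^2(\pi)$. Put

$$F=\sum_jf_j(Z_{t_j}),\qquad F^r=\sum_jf_j(Z_{-t_j}).$$

Under Assumption 1,

$$\|F-F^r\|^2\le\Gamma_\theta\,\big\|F-\mathbb E[F\mid\mathcal F_0]\big\|^2. \tag{16}$$

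For reversible wind, equality holds with the factor $2$.

*Proof:* Put $t_0=0$. For $t\ge0$, define

$$\varphi(t)=\sum_{t_j\ge t}e^{-(t_j-t)\mathcal L}f_j,\qquad \psi(t)=\sum_{t_j\ge t}e^{-(t_j-t)\mathcal L^*}f_j,$$

with sums over $j\ge1$. Define $a,b\ge0$ by

$$a^2=\sum_j\big(\|\varphi(t_j)\|^2-\|\varphi(t_{j-1}+)\|^2\big),\qquad b^2=\sum_j\big(\|\psi(t_j)\|^2-\|\psi(t_{j-1}+)\|^2\big).$$

The martingale $\mathbb E[F\mid\mathcal F_{t_j}]$ starts at $\varphi(0)(Z_0)$. Its increments are $\varphi(t_j)(Z_{t_j})-\varphi(t_{j-1}+)(Z_{t_{j-1}})$. Hence $a^2=\|F-\mathbb E[F\mid\mathcal F_0]\|^2$.

The reversed process is Markov with the adjoint semigroup. So $\mathbb E[F^r\mid Z_0]=\psi(0)(Z_0)$, with mean square residual $b^2$. Past and future are conditionally independent given $Z_0$, and therefore

$$\|F-F^r\|^2=a^2+b^2+\|\varphi(0)-\psi(0)\|^2=:\Delta. \tag{17}$$

In the reversible case $\varphi=\psi$, and $\Delta=2a^2$.

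It remains to show $\Delta\le\Gamma_\theta a^2$, which is a statement about a semigroup on a Hilbert space. Suppose first that $\mathcal L$ is bounded. Between the times $t_j$ we have $\varphi'=\mathcal L\varphi$ and $\psi'=\mathcal L^*\psi$, so

$$a^2=2\int_0^{t_n}\langle\mathcal L\varphi,\varphi\rangle\,dt,\qquad b^2=2\int_0^{t_n}\langle\mathcal L\psi,\psi\rangle\,dt.$$

The functions $\varphi$ and $\psi$ have identical jumps. Their difference is thus continuous, and it vanishes at $t_n$. Consequently

$$\|\varphi(0)-\psi(0)\|^2=-2\int_0^{t_n}\langle\mathcal L\varphi-\mathcal L^*\psi,\varphi-\psi\rangle\,dt=4\int_0^{t_n}\langle\mathcal L\varphi,\psi\rangle\,dt-a^2-b^2.$$

By (2) and the Cauchy–Schwarz inequality,

$$a^2+b^2\le\Delta=4\int_0^{t_n}\langle\mathcal L\varphi,\psi\rangle\,dt\le2ab\sec\theta.$$

Comparing the two ends gives $b\le(\sec\theta+\tan\theta)a$. Hence

$$\Delta\le2\sec\theta\,(\sec\theta+\tan\theta)\,a^2=\Gamma_\theta a^2.$$

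For unbounded $\mathcal L$, use the Yosida approximations $\mathcal L_m=\mathcal L(I+\mathcal L/m)^{-1}$. If $\tilde u=(I+\mathcal L/m)u$ and $\tilde v=(I+\mathcal L/m)v$, then

$$\langle\mathcal L_m\tilde u,\tilde v\rangle=\langle\mathcal Lu,v\rangle+m^{-1}\langle\mathcal Lu,\mathcal Lv\rangle.$$

By Cauchy–Schwarz, $\mathcal L_m$ satisfies (2) with the same angle. The semigroups of $\mathcal L_m$ and $\mathcal L_m^*$ converge strongly to those of $\mathcal L$ and $\mathcal L^*$. Since $a^2$ and $\Delta$ are finite sums of squared norms, the inequality passes to the limit. $\square$

Let $P$ be the orthogonal projection onto $\mathcal K$, and put $Q=I-P$. Let $E_t$ be the orthogonal projection onto $\mathcal K\ominus\mathcal K_t$. The next lemma bounds the anticipating linear part of a causal variable by its nonlinear part.

**Lemma 2:** For every $\xi\in\mathcal M_t$,

$$\|E_t\xi\|^2\le(\Gamma_\theta-1)\|Q\xi\|^2.$$

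*Proof:* Take a finite affine combination $F$ of wind samples. Apply Lemma 1, shifted to time $t$, to the terms later than $t$. Their reflection lies in $\mathcal K_t$, as do the remaining terms. Thus

$$\operatorname{dist}(F,\mathcal K_t)^2\le\Gamma_\theta\operatorname{dist}(F,\mathcal M_t)^2. \tag{18}$$

By continuity, (18) holds for every $F\in\mathcal K$.

Now let $F=E_t\xi$, and assume $F\ne0$. The vector $F+Q\xi$ differs from $\xi$ by an element of $\mathcal K_t$, so it belongs to $\mathcal M_t$. Since $F\perp\mathcal K_t$ and $F\perp Q\xi$, (18) yields

$$\|F\|^2\le\Gamma_\theta\operatorname{dist}\big(F,\mathbb R(F+Q\xi)\big)^2=\Gamma_\theta\frac{\|F\|^2\|Q\xi\|^2}{\|F\|^2+\|Q\xi\|^2}.$$

Rearranging proves the claim. $\square$

We use Parrott's theorem [9] in the following form. If the first row and first column of a $2\times2$ operator matrix are prescribed and each has norm at most $c$, then the remaining entry can be chosen so that the whole matrix has norm at most $c$.

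*Proof of Theorem 1:* Put $c=\sqrt{\Gamma_\theta-1}$ and $\mathcal N_t=\overline{Q\mathcal M_t}$. By Lemma 2, the rule

$$V_t(Q\xi)=-E_t\xi,\qquad\xi\in\mathcal M_t,$$

defines an operator on $\mathcal N_t$ of norm at most $c$. For $r<t$ we have $\mathcal N_r\subset\mathcal N_t$ and $E_tE_r=E_t$. Hence

$$V_t|_{\mathcal N_r}=E_tV_r. \tag{19}$$

We seek an operator $V$ from $\mathcal K^\perp$ to the zero-mean part of $\mathcal K$ such that

$$\|V\|\le c,\qquad E_tV|_{\mathcal N_t}=V_t\quad\text{for all }t. \tag{20}$$

First fix finitely many times $t_1<\dots<t_n$. We construct operators $V^{(j)}:\mathcal N_{t_j}\to\operatorname{ran}E_{t_1}$ that satisfy (20) at $t_1,\dots,t_j$, starting from $V^{(1)}=V_{t_1}$. Given $V^{(j)}$, decompose the next domain and the range as

$$\mathcal N_{t_j}\oplus(\mathcal N_{t_{j+1}}\ominus\mathcal N_{t_j}),\qquad \operatorname{ran}E_{t_{j+1}}\oplus\operatorname{ran}(E_{t_1}-E_{t_{j+1}}).$$

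Prescribe $V^{(j)}$ as the first column and $V_{t_{j+1}}$ as the first row. They agree in the common corner, because (19) gives

$$E_{t_{j+1}}V^{(j)}=E_{t_{j+1}}V_{t_j}=V_{t_{j+1}}|_{\mathcal N_{t_j}}.$$

Parrott's theorem supplies $V^{(j+1)}$. Finally, extend $V^{(n)}$ by zero to $\mathcal K^\perp$. Its values have zero mean because $\mathcal K_{t_1}$ contains the constants.

The operator ball of radius $c$ is compact in the weak operator topology, and each condition in (20) is closed. By the finite intersection property, the solutions of (20) form a nonempty compact convex set. The commuting continuous affine maps $V\mapsto\Theta_hV\Theta_{-h}$ preserve this set. By the Markov–Kakutani theorem, they have a common fixed point $V$.

Set $\Pi=P+VQ$. This map fixes $\mathcal K$, commutes with shifts and preserves means. For $\xi\in\mathcal M_t$,

$$E_t\Pi\xi=E_t\xi+V_tQ\xi=0,$$

so $\Pi\xi\in\mathcal K_t$. For centered $\xi$,

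$$\|\Pi\xi\|\le\|P\xi\|+c\|Q\xi\|\le\sqrt{1+c^2}\,\|\xi\|,$$

which proves (6). $\square$

## Appendix B: Proof of Proposition 1

Let $F_t=\int_0^\infty e^{A_c^\top r}KCZ_{t+r}\,dr$, so that $\dot F=-A_c^\top F-KCZ$. The Riccati equation gives the standard completion of squares

$$f(S)+\frac d{dt}\big(X^\top KX+2X^\top F\big)=\big|\Lambda_U^{1/2}U+\Lambda_U^{-1/2}B^\top(KX+F)\big|^2+2F^\top CZ-F^\top NF.$$

In the stationary regime the derivative has zero mean. The last two terms do not depend on the policy. Since $A_c$ is Hurwitz, a clairvoyant controller can make the square vanish, so their mean is $J_{\rm cl}$.

A causal policy minimizes the mean of the square by using $\mathbb E[F_t\mid\mathcal F_t]$ in place of $F_t$. Therefore

$$J_{\rm opt}-J_{\rm cl}=\mathbb E\big|\Lambda_U^{-1/2}B^\top(F_0-\mathbb E[F_0\mid\mathcal F_0])\big|^2,$$

$$J_{\rm mir}-J_{\rm cl}=\mathbb E\big|\Lambda_U^{-1/2}B^\top(F_0-\eta_0)\big|^2.$$

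Here $\eta_0=\int_0^\infty e^{A_c^\top r}KCZ_{-r}\,dr$ is the reflection of $F_0$. Lemma 1 extends to these integrals by Riemann approximation. Applying it to each coordinate proves both claims. $\square$

## Appendix C: Proof of Theorem 2

We use one classical fact [13]. Let a centered scalar stationary process $Y$ have covariance $\rho$ and spectral density $\Phi(\omega)=\int\rho(t)e^{-i\omega t}dt$, with $\log\Phi/(1+\omega^2)$ integrable. Then $Y$ is a causal filter of its linear innovations, and the transfer function is the outer function $O$ with $|O(i\omega)|^2=\Phi(\omega)$.

In $F=\int_0^\infty e^{-kt}Y_t\,dt$, the innovation at time $t>0$ has weight $e^{-kt}O(k)$. The mean square error in predicting $F$ linearly from the past of $Y$ is thus

$$\frac{|O(k)|^2}{2k}=\frac1{2k}\exp\Big(\int_{\mathbb R}\frac{k\log\Phi(\omega)}{\pi(k^2+\omega^2)}\,d\omega\Big). \tag{21}$$

### A. One Farm With a Prescribed Marginal

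For reversible wind, put $h=\|\mathbb E[F\mid Z_0]\|^2/\|F\|^2$. Given $Z_0$, the variable $F$ and its reflection $F^r$ are independent and identically distributed. So $\|F^r\|=\|F\|$ and $\langle F,F^r\rangle=h\|F\|^2$. Using the affine predictor $hF^r$, we obtain

$$e_{\rm opt}=(1-h)\|F\|^2,\qquad e_{\rm aff}\le(1-h^2)\|F\|^2. \tag{22}$$

To approach equality, we speed up the linear-drift model of [1], [14] and insert a bottleneck far out in its tail.

**Lemma 3:** For every regular density $p$, every $k>0$ and every $h_*\in(0,1)$, there is a sequence of stationary scalar diffusions $Y=Z$ with marginal $p$ along which

$$e_{\rm opt}/\|F\|^2\to1-h_*,\qquad e_{\rm aff}/\|F\|^2\to1-h_*^2.$$

*Proof:* Let $I$ be the interior of the support of $p$. For a positive $C^1$ function $c$ on $I$, consider the diffusion with

$$\sigma^2=2c/p,\qquad\mu=c'/p,$$

instantaneously reflected at any endpoint that it reaches. It is reversible with marginal $p$. Its Dirichlet form is $\int_Ic\,(u')^2$, defined on all locally absolutely continuous $u\in L^2(p)$ for which this integral is finite [12].

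*Step 1: the inverse generator.* Put $\chi_y(z)=\mathbf 1_{z>y}-\Pr(Z>y)$. Functions $u$ in the form domain with compactly supported derivative are dense in that domain: first truncate the values of $u$, then freeze it near the endpoints. For such $u$ and centered $v$,

$$\langle v,u\rangle=\int_Iu'(y)\langle v,\chi_y\rangle\,dy.$$

Hence the inverse $G$ of $\mathcal L$ on centered functions satisfies

$$\langle v,Gv\rangle=\sup_u\Big\{2\langle v,u\rangle-\int_Ic\,(u')^2\Big\}=\int_I\frac{\langle v,\chi_y\rangle^2}{c(y)}\,dy. \tag{23}$$

In particular, $G$ depends linearly on $1/c$.

Write $z$ for the identity function. Let $G_0$ correspond to $c_0(y)=\langle z,\chi_y\rangle>0$, whose drift is $-z$. Polarizing (23) gives $\langle v,G_0z\rangle=\langle v,z\rangle$, so $G_0z=z$.

We also have $\|G_0\|\le1$. This is the weighted Poincaré inequality [15]: for an independent copy $Z'$ of $Z$,

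$$\operatorname{var}u(Z)=\tfrac12\mathbb E\big(u(Z)-u(Z')\big)^2\le\tfrac12\mathbb E\Big[(Z-Z')\int_{Z'}^Z(u')^2\Big]=\int_Ic_0\,(u')^2.$$

*Step 2: the bottleneck.* Put

$$\lambda=k\,\frac{1-h_*}{1+h_*},\qquad b=\frac\lambda{k^2-\lambda^2}.$$

For $y\in I$, let $w=\chi_y/\|\chi_y\|$ and $\delta=\langle z,w\rangle^2>0$. By Cauchy–Schwarz,

$$\delta\le\frac{\mathbb E[Z^2;Z>y]}{\Pr(Z\le y)}\to0\qquad\text{as }y\uparrow\sup I.$$

The map $x\mapsto\chi_x$ is norm-continuous. We can therefore choose a smooth bump $r\ge0$, compactly supported near $y$, such that

$$\Big\|\int_Ir(x)\,\chi_x\otimes\chi_x\,dx-\lambda^{-1}w\otimes w\Big\|\le\delta^2.$$

Define the diffusion by

$$\frac1c=\frac{b\delta}{\|z\|^2\,c_0}+r.$$

By (23) and the two properties of $G_0$,

$$G=\lambda^{-1}w\otimes w+O(\delta),\qquad Gz=\frac{\sqrt\delta}{\lambda}\,w+\frac{b\delta}{\|z\|^2}\,z+O(\delta^2). \tag{24}$$

*Step 3: the limit.* Fix a complex number $s$ with $\operatorname{Re}s\ge0$. Since $\|(I+sG)^{-1}\|\le1$, (24) gives

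$$(s+\mathcal L)^{-1}z=(I+sG)^{-1}Gz=\frac{\sqrt\delta}{s+\lambda}\,w+O(\delta). \tag{25}$$

Extend the pairing bilinearly to complex functions. The Laplace transform of the covariance is

$$R(s)=\langle z,(s+\mathcal L)^{-1}z\rangle=\langle z,Gz\rangle-s\langle Gz,(s+\mathcal L)^{-1}z\rangle=\delta\Big(b+\frac1{s+\lambda}\Big)+o(\delta).$$

Now $\|F\|^2=R(k)/k$, and $\mathbb E[F\mid Z_0]$ is the function $(k+\mathcal L)^{-1}z$ evaluated at $Z_0$. Hence

$$\frac{\|F\|^2}\delta\to\frac1{k^2-\lambda^2},\qquad h\to\frac{k-\lambda}{k+\lambda}=h_*.$$

Moreover,

$$\frac{\Phi(\omega)}\delta=\frac{2\operatorname{Re}R(i\omega)}\delta\to2b\,\frac{\omega^2+k^2}{\omega^2+\lambda^2}.$$

By the spectral theorem, $\Phi$ is a positive mixture of the functions $2x/(x^2+\omega^2)$ with $x>0$. So $\Phi(\omega)\ge\Phi(1)/(1+\omega^2)$, and Fatou's lemma applies to $\log(\Phi/\delta)$ in (21). The limiting outer function is $\sqrt{2b}\,(s+k)/(s+\lambda)$. Therefore

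$$\liminf\frac{e_{\rm aff}}\delta\ge\frac{4kb}{(k+\lambda)^2}=\frac{1-h_*^2}{k^2-\lambda^2}.$$

Together with (22), this proves both limits. $\square$

### B. Two Coupled Farms

**Lemma 4:** For every $\theta\in[0,\pi/2)$ and $k>0$, there are two-dimensional stationary Itô diffusions satisfying Assumption 1 for which, with $Y=Z^{(1)}$, the ratio $e_{\rm aff}/e_{\rm opt}$ is arbitrarily close to $\Gamma_\theta$.

*Proof:* Rescale time so that $k=1$. Put $\tau=\tan\theta$. For $0<\delta\le1$, let

$$M=\begin{pmatrix}\delta&\tau\\-\tau&1/\delta\end{pmatrix},\qquad D=\begin{pmatrix}\delta&0\\0&1/\delta\end{pmatrix},\qquad d\xi_t=-M^\top\xi_t\,dt+\sqrt{2D}\,dW_t.$$

Since $M+M^\top=2D$, the stationary law is standard Gaussian. Integration by parts gives $\langle\mathcal Lu,v\rangle=\mathbb E[\nabla v^\top M\nabla u]$. As $\|D^{-1/2}MD^{-1/2}\|=\sec\theta$, condition (2) holds.

Let $c=\delta^{-1/2}(\cos\theta,-1)^\top$, and let $\zeta_t$ be the component of $\xi_t$ along a unit vector orthogonal to $c$. For $L>0$, define

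$$Z^{(1)}_t=Y_t=c^\top\xi_t,\qquad Z^{(2)}_t=\frac{e^{L\zeta_t-L^2/2}-1}{L}.$$

The map $\xi\mapsto Z$ is a diffeomorphism onto its image. So $Z$ is a centered Itô diffusion of finite variance, with the same filtration and sector bound as $\xi$.

*Step 1: the optimal error.* Direct inversion gives

$$m_\delta(s):=D^{1/2}(s+M)^{-1}c=\frac{\big((1+\delta s)\cos\theta+\delta\tau,\ \sin\theta-s-\delta\big)^\top}{(s+\delta)(1+\delta s)+\delta\tau^2}.$$

For $s\ne0$, this tends to $(\cos\theta,\ \sin\theta-s)^\top/s$ as $\delta\to0$. Solving the linear SDE yields

$$F-\mathbb E[F\mid\mathcal F_0]=\sqrt2\int_0^\infty e^{-t}m_\delta(1)^\top dW_t.$$

Hence, independently of $L$,

$$e_{\rm opt}=|m_\delta(1)|^2\to2(1-\sin\theta). \tag{26}$$

*Step 2: linear prediction from the first farm.* The spectral density of $Y$ is

$$\Phi(\omega)=2|m_\delta(i\omega)|^2\to\frac{2(1+\omega^2)}{\omega^2}.$$

The first coordinate of $m_\delta$ gives the uniform bound $\Phi(\omega)\ge2\cos^6\theta/(1+\omega^2)$. Let $e_Y$ be the mean square error of the best linear prediction of $F$ from the past of $Y$ alone. By (21) and Fatou's lemma, with limiting outer function $\sqrt2(s+1)/s$,

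$$\liminf_{\delta\to0}e_Y\ge4. \tag{27}$$

*Step 3: the second farm is of vanishing use to linear predictors.* Fix $\delta$. The Hermite expansion gives

$$Z^{(2)}=\zeta+\nu,\qquad \nu=\frac L2(\zeta^2-1)+\text{Hermite terms of higher degree}.$$

Terms of different degrees are orthogonal at all lags. In particular, $\nu$ is orthogonal to all affine functionals of $\xi$.

The spectral density of $\zeta$ is $2|D^{1/2}(i\omega+M)^{-1}c'|^2$ for a unit vector $c'$. It therefore lies between two positive multiples of $(1+\omega^2)^{-1}$. The spectral density of $\zeta^2-1$ is a constant times its self-convolution, and so obeys bounds of the same form. Hence there is $\gamma_\delta>0$ such that every finite linear combination $\ell$ of time samples satisfies

$$\|\ell(\nu)\|^2\ge\gamma_\delta L^2\|\ell(\zeta)\|^2.$$

For linear combinations $\ell_1,\ell$ of past samples, the triangle and Cauchy–Schwarz inequalities now give

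$$\begin{aligned}\|F-\ell_1(Y)-\ell(Z^{(2)})\|^2&\ge\|F-\ell_1(Y)-\ell(\zeta)\|^2+\gamma_\delta L^2\|\ell(\zeta)\|^2\\&\ge\frac{\|F-\ell_1(Y)\|^2}{1+(\gamma_\delta L^2)^{-1}}.\end{aligned}$$

Constants do not help, since all variables are centered. Thus $e_{\rm aff}\to e_Y$ as $L\to\infty$.

Let $L\to\infty$ and then $\delta\to0$. By (26) and (27), the lower limit of the ratio is at least $4/(2-2\sin\theta)=\Gamma_\theta$. By (18), the ratio never exceeds $\Gamma_\theta$. $\square$

### C. Completion of the Proof

*Proof of Theorem 2:* The upper bounds in parts 1 and 3 are (8). By (13), Lemma 3 gives hydro ratios tending to $1+h_*$ for every $h_*\in(0,1)$. This proves part 1. Lemma 4 and (13) prove part 3.

For part 2, note that $d=k\cos\alpha$. Put $\hat\beta=\beta+1=1/\sin^2(\alpha/2)$. By (15) and (22),

$$\frac{J_{\rm aff}}{J_{\rm opt}}\le\frac{\hat\beta-h^2}{\hat\beta-h}.$$

The number $h_*=1/(1+\cos(\alpha/2))$ lies in $(0,1)$ and solves $h_*^2-2\hat\beta h_*+\hat\beta=0$. Therefore

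$$2h_*(\hat\beta-h)-(\hat\beta-h^2)=(h-h_*)^2\ge0.$$

The ratio is thus at most $2h_*=\sec^2(\alpha/4)$, and Lemma 3 with this $h_*$ approaches equality. Finally, $\alpha<\pi/2$ and $\sec^2(\pi/8)=4-2\sqrt2$. $\square$
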